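\documentclass[a4paper,10pt]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Sh}{\mathcal{S}_h}
\newcommand{\Ih}{\mathcal{I}_h}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Uad}{\mathbb{U}_{\mathsf{ad}}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\dd}{\overline{\partial}}
\newcommand{\oy}{\overline{y}}
\newcommand{\op}{\overline{p}}
\newcommand{\ou}{\overline{u}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[An order barrier for flux correction of the mass matrix]{An order barrier for flux correction of the mass matrix in parabolic optimal control}
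\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a box-constrained control problem for a parabolic convection--diffusion equation on a convex polygon, with fixed diffusion and a steady solenoidal velocity. It is discretized by the backward Euler method with step $k$ and by flux-corrected linear elements on quasi-uniform meshes of size $h$. We show that limiting the fluxes of the mass matrix loses accuracy which the consistent and the lumped mass matrix both retain. The results cover every limiter with continuous fluxes that obeys the usual local bounds, taken from the old or from the new time level, and restores a fixed fraction of the mass flux on affine functions. The convective stabilization is assumed to be second-order consistent.

For discretize--then--optimize, we give one problem with a $C^\infty$ solution for which every global discrete minimizer has an $L^2$ control error of exact order $k+h^2(k+h^2)^{-1/2}$. Hence no time step gives an order above $4/3$ in $h$, and $k\asymp h^2$ gives order one. For optimize--then--discretize, the same quantity is the worst error over the unit ball of $L^2$ data and the corresponding discrete solutions. For the standard limiter and data in $H^s(0,T;L^2)$, this worst error has exact order $k+h^2(k+h^2)^{s-1/2}$ if $0\le s<1/2$, and is $\mathcal O(k+h^2)$ if $s>1/2$.
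\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega$ be a bounded convex polygon in the plane and $Q=\Omega\times(0,T)$. This paper concerns the control problem
\begin{equation}\label{eq:cost}
\min_{u\in\Uad}J(y,u),\qquad J(y,u)=\frac12\int_Q(y-y_d)^2\,dx\,dt+\frac\lambda2\int_Q u^2\,dx\,dt,
\end{equation}
in which the state solves
\begin{equation}\label{eq:pde}
\LL y:=y_t-\mu\Delta y+\bfb\cdot\nabla y+\sigma y=u+G\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=0 .
\end{equation}
The numbers $\lambda,\mu>0$ and $\sigma\ge0$ are fixed. The velocity $\bfb\in[W^1_\infty(\Omega)]^2$ is independent of time and divergence free, and may vanish. The controls range over
\[
\Uad=\{u\in L^2(Q):\mathsf{u_a}\le u\le\mathsf{u_b}\text{ a.e.}\},\qquad -\infty<\mathsf{u_a}<0<\mathsf{u_b}<\infty .
\]

For linear discretizations the accuracy is well understood. With backward Euler, linear elements and the variational discretization of Hinze \cite{hinze}, Meidner and Vexler \cite{mv1,mv2} obtained a control error $\mathcal O(k+h^2)$ in $L^2(Q)$ for the heat equation. Their source and target need only be square integrable. For this method it is irrelevant whether one discretizes the minimization problem or its optimality conditions.

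The Galerkin method need not satisfy a maximum principle. Algebraic flux correction (AFC) enforces one by lumping the mass matrix, adding diffusion, and then undoing both changes as far as a limiter permits \cite{zalesak,kt,kuzmin}. Its steady theory is developed in \cite{bjk16,bjk17,bbk,bjkr}. For evolution problems, see \cite{jk} for solvability and \cite{ja,hrk,cp} for error bounds. Elliptic control problems are treated in \cite{baumgartner,br}.

Pervolianakis \cite{source} applied AFC to the optimality conditions of \eqref{eq:cost}--\eqref{eq:pde}, with one limiter for the convective fluxes and another for the mass fluxes. His $L^2$ error bound is $\mathcal O(k+h^2)$ at every time level. It is stated for $k=\mathcal O(h)$ and for $G,y_d\in H^1(0,T;L^2)$ with compatibility conditions. The Galerkin theory suggests two improvements: to remove the time derivative from the data, and to obtain the same rate for the minimizers of the discretized problem. We show that both are impossible.

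The closest lower bound known to us is that of Chatzipantelidis, Lazarov and Thom\'ee \cite{clt}. They showed that the linear lumped mass method can lose an order for nonsmooth initial data on nonsymmetric meshes. The loss found here occurs with zero initial data on every quasi-uniform family of meshes, and lumping removes it. For linear schemes, differences between the two orders of discretization and optimization are studied in \cite{ch,lw}.

\subsection{Optimality conditions}

We write $(\cdot,\cdot)$, $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\Omega)$, and add the subscript $Q$ for those of $L^2(Q)$. Let $Sf$ be the solution of \eqref{eq:pde} with right-hand side $f$. The adjoint $S^*$ solves
\[
\LL^*p:=-p_t-\mu\Delta p-\bfb\cdot\nabla p+\sigma p=f
\]
with zero boundary and terminal values. Since $\Omega$ is convex, both operators map $L^2(Q)$ boundedly into $H^1(0,T;L^2)\cap L^2(0,T;H^2)$. The optimal triple is the unique solution of
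\begin{equation}\label{eq:opt}
\oy=S(\ou+G),\qquad \op=S^*(\oy-y_d),\qquad \ou=\Pi(-\op/\lambda),
\end{equation}
where $\Pi$ is the pointwise projection onto $[\mathsf{u_a},\mathsf{u_b}]$; see \cite[Chapter III]{lions}. It depends continuously on the data in $L^2(Q)$. Moreover, $\ou\in H^1(0,T;L^2)$ and $\ou(T)=0$. We put $u_*=\min\{-\mathsf{u_a},\mathsf{u_b}\}$.

The data $F=(G,y_d)$ are measured in $\FF_s=[H^s(0,T;L^2)]^2$, $0\le s\le1$. The norm of this space, and of each factor, is denoted by $\|\cdot\|_{(s)}$. We use the following facts from \cite[Chapter 1]{lm}. For $s<1/2$, smooth functions with compact support in $(0,T)$ are dense and extension by zero is bounded. For $s>1/2$, the trace at $t=0$ is bounded, and functions with zero trace have a bounded extension to $\mathbb R$ that vanishes for $t<0$.

\subsection{Finite element method}

Let $\Sh\subset H^1_0$ consist of the continuous piecewise linear functions on a triangulation with maximal diameter $h$. The nodes are $Z_i$, the hat functions are $\phi_i$, their supports are $\omega_i$, and $\chi_i=\chi(Z_i)$. Set
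\[
\alpha(v,w)=\mu(\nabla v,\nabla w)+(\bfb\cdot\nabla v,w)+\sigma(v,w).
\]
Let $k=T/N$, $t^n=nk$, $I_n=(t^{n-1},t^n]$ and $\dd V^n=(V^n-V^{n-1})/k$. For $f\in L^2(Q)$, let $f^n$ be the mean of $f$ over $I_n$ and let $\pi_kf$ be the step function with these values.

The Galerkin approximation $W=S_{kh}f$ is defined by $W^0=0$ and
\begin{equation}\label{eq:galerkin}
(\dd W^n,\chi)+\alpha(W^n,\chi)=(f^n,\chi)\qquad\forall\chi\in\Sh .
\end{equation}
A sequence computed forward in time is identified with the step function equal to $W^n$ on $I_n$. A sequence $P$ computed backward is identified with the one equal to $P^{n-1}$ on $I_n$. Summation by parts shows that the adjoint $P=S_{kh}^*f$ is given by $P^N=0$ and $-(\dd P^n,\chi)+\alpha(\chi,P^{n-1})=(f^n,\chi)$.

\subsection{Contributions and outline of the paper}

All results are expressed through
\begin{equation}\label{eq:rho}
\rho_s=h^2(k+h^2)^{s-1/2}\quad(0\le s<1/2),\qquad\qquad \rho_s=h^2\quad(1/2<s\le1).
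\end{equation}
The upper bounds hold for any correction factors in $[0,1]$ with continuous fluxes and a second-order consistent convective stabilization (Assumption \ref{as:A}). The lower bounds need two more properties (Assumption \ref{as:B}). The mass correction must vanish where the function supplying the local bounds is constant, and it must not degenerate on affine functions. The limiter used in \cite{source}, which we call the standard limiter, has all these properties.

Our first result concerns discretize--then--optimize. There is one pair of data, independent of the discretization and with a $C^\infty$ optimal triple, for which \emph{every} global discrete minimizer satisfies
\[
\|U-\ou\|_Q\asymp k+\frac{h^2}{\sqrt{k+h^2}}\ \ge\ c\,h^{4/3}
\]
for all small $h$ and $k$ (Theorem \ref{th:DO}). In particular, reducing the step from $h^{4/3}$ to $h^2$ raises the error from order $h^{4/3}$ to order $h$.

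Our second result concerns optimize--then--discretize, the approach of \cite{source}. Let $\mathcal E_s$ be the supremum of $\|U-\ou\|_Q$ over the unit ball of $\FF_s$ and over all discrete solutions. For the standard limiter and all small $h$ and $k$,
\[
\mathcal E_s\asymp k+\rho_s\quad(0\le s<1/2),\qquad\qquad \mathcal E_s\le C(k+h^2)\quad(s>1/2);
\]
see Theorems \ref{th:upper} and \ref{th:OD}. So the threshold for the rate $k+h^2$ in $L^2(Q)$ is half a time derivative. Below it, the best order in $h$ is $4/(3-2s)$. The lower bound holds for the whole class of limiters if $s=0$ or $k\ge h^2$. For the standard limiter and $k\ge C_0h^2$ the discrete solution is unique, and the rate is then sharp for a residual set of fixed data (Theorem \ref{th:generic}). Both losses disappear if the mass matrix is left consistent or is fully lumped.

The reason is as follows. The lumping error is a discrete time derivative, so it cancels when the discrete state runs through a closed cycle. The limited correction does not cancel. We construct cycles on the length scale $(k+h^2)^{1/2}$ over which it moves mass in one direction, like a ratchet. Rough data can drive such cycles. A discrete minimizer exploits the same effect even for smooth data, because the gain in the cost is linear in the amplitude and the penalty is quadratic.

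Section \ref{sec:afc} describes the limiters. Section \ref{sec:scheme} defines the two schemes and contains the upper bounds and the solvability results. The cycles are constructed in Section \ref{sec:cycles}, and the lower bounds are proved in Section \ref{sec:lower}.

\section{Algebraic flux correction}\label{sec:afc}

\subsection{Mesh assumptions}

The triangulations are conforming, shape regular and quasi-uniform. The angle condition imposed in \cite{source} is allowed but not needed. Throughout, $h$ and $k$ are sufficiently small, and they are unrelated unless a relation is stated. The positive constants $c,C$ are independent of $h$ and $k$. They may depend on $\mu$ and on the other fixed quantities. The notation $a\asymp b$ means $cb\le a\le Cb$.

Let $\Ih$ be the nodal interpolant and $R_h$ the Ritz projection for the Laplacian. Define $\Delta_h:\Sh\to\Sh$ by $(\Delta_hv,\chi)=-(\nabla v,\nabla\chi)$. For $\chi\in\Sh$, $v\in H^2\cap H_0^1$ and $v_h\in\{R_hv,\Ih v\}$, we have
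\begin{gather}
\|\nabla\chi\|+\|\chi\|_{L^\infty}\le Ch^{-1}\|\chi\|,\qquad \|\nabla\chi\|^2\le\|\chi\|\,\|\Delta_h\chi\|\le C\|\Delta_h\chi\|^2,\label{eq:inv}\\
\|v-v_h\|+h\|\nabla(v-v_h)\|+h^2\|\Delta_hv_h\|\le Ch^2\|v\|_{H^2};\label{eq:approx}
\end{gather}
see \cite{bs}. The bound for $\Delta_hv_h$ follows from $(\Delta_hv_h,\chi)=(\Delta v,\chi)+(\nabla(v-v_h),\nabla\chi)$.

\subsection{Stabilization terms}

The sum $\sum_{i<j}$ runs over the edges with at least one interior endpoint, and $\sum_j$ runs over the neighbours of $Z_i$. On these edges let
\[
m_{ij}=(\phi_i,\phi_j)\asymp h^2,\qquad d_{ij}=|(\bfb\cdot\nabla\phi_j,\phi_i)|\le Ch .
\]
Both are symmetric, the second because $\operatorname{div}\bfb=0$. Also $\sum_{i<j}(\chi_i-\chi_j)^2\le C\|\nabla\chi\|^2$. The lumped inner product equals $(v,\chi)+d_M(v,\chi)$, where
\[
d_M(v,\chi)=\sum_{i<j}m_{ij}(v_i-v_j)(\chi_i-\chi_j).
\]

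Consider one time step from $v\in\Sh$ to $w\in\Sh$, with increment $\delta=w-v$. Given symmetric mass factors $\mathrm a_{ij}(v,w)\in[0,1]$ and convective factors $\mathfrak a_{ij}(w)\in[0,1]$, define
\begin{align*}
g_h(v,w;\chi)&=\sum_{i<j}\mathrm a_{ij}(v,w)\,m_{ij}(\delta_i-\delta_j)(\chi_i-\chi_j),\\
c_h(w;\chi)&=\sigma\, d_M(w,\chi)+\sum_{i<j}(1-\mathfrak a_{ij}(w))\,d_{ij}(w_i-w_j)(\chi_i-\chi_j),\\
r_h(v,w;\chi)&=k^{-1}\big(d_M(\delta,\chi)-g_h(v,w;\chi)\big)+c_h(w;\chi).
\end{align*}
Here $g_h$ is the mass correction, and $r_h$ is the whole difference between an AFC step and a Galerkin step.

\subsection{Correction factors}

The first assumption is in force throughout the paper. Its estimate is automatic if $\bfb=0$.

\begin{assumption}\label{as:A}
The forms $g_h$ and $c_h$ are continuous in $v$ and $w$, and
\[
|c_h(w;\chi)|\le Ch^2\|\Delta_hw\|\,\|\nabla\chi\|\qquad\forall w,\chi\in\Sh .
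\]
\end{assumption}

To obtain a maximum principle, the mass factors are chosen so that at interior nodes
\begin{equation}\label{eq:led}
q_i\Big(\min_{\omega_i}z-z_i\Big)\le g_h(v,w;\phi_i)\le q_i\Big(\max_{\omega_i}z-z_i\Big),\qquad q_i\ge0 .
\end{equation}
The function $z$ that supplies the bounds is the new value $w$ or the old value $v$. Both choices occur in \cite[Sections 3 and 4]{source}, and we cover both.

\begin{assumption}\label{as:B}
With $z=w$ in all steps, or with $z=v$ in all steps, the following hold.
\begin{enumerate}
\item[(a)] If $Z_i$ is an interior node and $z$ is constant on $\omega_i$, then $g_h(v,w;\phi_i)=0$.
\item[(b)] There are $\theta,a_0\in(0,1]$ and $\kappa\ge1$, independent of $h$ and $k$, with the following property. If the disc of radius $\kappa h$ about $Z_i$ lies in $\Omega$, and on it $z$ is affine and nonconstant and $w-v=\theta z$, then $\mathrm a_{ij}(v,w)\ge a_0$ for all neighbours $Z_j$.
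\end{enumerate}
\end{assumption}

Part (a) follows from \eqref{eq:led}, however large the $q_i$ are. Part (b) is a weak form of linearity preservation. Neither locality nor Lipschitz continuity is required.

We next recall the limiter of \cite{bjk17}, as used in \cite[Algorithm 1]{source}. Write $x^\pm=\max\{\pm x,0\}$. For each interior node fix $1\le\gamma_i\le C$ such that
\begin{equation}\label{eq:gamma}
\max_j|z_j-z_i|\le\gamma_i\max_j(z_j-z_i)\qquad\text{for all affine }z .
\end{equation}
One may take the longest edge at $Z_i$ divided by the distance from $Z_i$ to the boundary of the convex hull of $\omega_i$. On a symmetric patch one may take $\gamma_i=1$.

\begin{definition}[Standard limiter]\label{def:std}
Given symmetric weights $c_{ij}\ge0$ and functions $\delta,z$, let $\mathsf p_{ij}=c_{ij}(\delta_i-\delta_j)$ and
\[
\mathsf P_i^\pm=\sum_j\mathsf p_{ij}^\pm,\qquad
\mathsf Q_i^\pm=\gamma_i\Big(\sum_jc_{ij}\Big)\max_j(z_j-z_i)^\pm,\qquad
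\mathsf R_i^\pm=\min\{1,\mathsf Q_i^\pm/\mathsf P_i^\pm\}.
\]
Set $\mathsf R_i^\pm=1$ if $\mathsf P_i^\pm=0$ or $Z_i\in\partial\Omega$. An edge oriented so that $\mathsf p_{ij}>0$ receives the factor $\min\{\mathsf R_i^+,\mathsf R_j^-\}$. An edge with $\mathsf p_{ij}=0$ receives the factor $1$. For $\mathfrak a_{ij}(w)$ take $c_{ij}=d_{ij}$ and $\delta=z=w$. For $\mathrm a_{ij}(v,w)$ take $c_{ij}=m_{ij}$, $\delta=w-v$, and $z=w$ or $z=v$.
\end{definition}

The following properties are essentially known \cite{bbk,bjkr,cp,source}. We prove them in the form that we need.

\begin{lemma}\label{lem:std}
The standard limiter satisfies Assumptions \ref{as:A} and \ref{as:B}, and
\begin{equation}\label{eq:lip}
\begin{aligned}
|g_h(v,w;\chi)-g_h(\tilde v,\tilde w;\chi)|&\le Ch^2\big(\|\nabla(v-\tilde v)\|+\|\nabla(w-\tilde w)\|\big)\|\nabla\chi\|,\\
|c_h(w;\chi)-c_h(\tilde w;\chi)|&\le Ch\|\nabla(w-\tilde w)\|\,\|\nabla\chi\|.
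\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The construction gives \eqref{eq:led}. If $\delta=z$ is affine on $\omega_i\cup\omega_j$, then \eqref{eq:gamma}, applied to $\pm z$, gives $\mathsf R_i^\pm=\mathsf R_j^\pm=1$. Thus Assumption \ref{as:B} holds with $\theta=a_0=1$ and $\kappa=3$.

The function $\Phi(x,y,q)=x\min\{1,q/(x+y)\}$, with $\Phi(0,0,q)=0$, is continuous on $[0,\infty)^3$. It is piecewise smooth with partial derivatives bounded by one, hence Lipschitz. At interior nodes $\mathsf R_i^\pm\mathsf p_{ij}^\pm=\Phi(\mathsf p_{ij}^\pm,\mathsf P_i^\pm-\mathsf p_{ij}^\pm,\mathsf Q_i^\pm)$, and the limited flux is
\[
\min\{\mathsf R_i^+\mathsf p_{ij}^+,\mathsf R_j^-\mathsf p_{ji}^-\}-\min\{\mathsf R_i^-\mathsf p_{ij}^-,\mathsf R_j^+\mathsf p_{ji}^+\}.
\]
It is therefore a Lipschitz function of the differences of $\delta$ and $z$ along the edges at $Z_i$ and $Z_j$, with constant at most $C$ times the largest weight. The Cauchy--Schwarz inequality gives \eqref{eq:lip}.

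Finally, given $w\in\Sh$, let $y\in H^2\cap H^1_0$ solve $\Delta y=\Delta_hw$. Then $w=R_hy$ and $\|y\|_{H^2}\le C\|\Delta_hw\|$. Let $D_i$ be the convex set of points of $\Omega$ within distance $2h$ of $Z_i$. Compare $w$ with an affine function whose gradient is the mean of $\nabla y$ over $D_i$. Its factor is one, so the Lipschitz property and Poincar\'e's inequality give
\[
|(1-\mathfrak a_{ij}(w))d_{ij}(w_i-w_j)|\le Ch\big(\|\nabla(w-y)\|_{L^2(D_i)}+h\|y\|_{H^2(D_i)}\big).
\]
The sets $D_i$ have bounded overlap. Summing the squares and using \eqref{eq:approx} proves Assumption \ref{as:A}.
\end{proof}

\section{Fully--discrete schemes}\label{sec:scheme}

The discrete state equation with source $f$ is $Y^0=0$ and
\begin{equation}\label{eq:state}
(\dd Y^n,\chi)+\alpha(Y^n,\chi)+r_h(Y^{n-1},Y^n;\chi)=(f^n,\chi)\qquad\forall\chi\in\Sh,\quad 1\le n\le N .
\end{equation}
The discrete co-state equation is $P^N=0$ and
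\begin{equation}\label{eq:costate}
-(\dd P^n,\chi)+\alpha(\chi,P^{n-1})+r_h(P^n,P^{n-1};\chi)=(Y^n-y_d^n,\chi)\qquad\forall\chi\in\Sh,\quad 1\le n\le N .
\end{equation}
Reversing time and replacing $\bfb$ by $-\bfb$ turns \eqref{eq:costate} into \eqref{eq:state}. Hence each result for the state has a counterpart for the co-state.

\begin{definition}
A solution of \emph{(OD)}, optimize--then--discretize, is a triple $(Y,P,U)$ that satisfies \eqref{eq:state} with $f=U+G$, equation \eqref{eq:costate}, and $U^n=\Pi(-P^{n-1}/\lambda)$.

A pair $(Y,U)$ is \emph{feasible} if $U\in\Uad$ is constant in time on each $I_n$ and \eqref{eq:state} holds with $f=U+G$. A solution of \emph{(DO)}, discretize--then--optimize, is a global minimizer of $J$ among the feasible pairs.
\end{definition}

With the standard limiter, (OD) is the scheme of \cite[Section 3]{source} for the present problem, except that the data enter through their means. Point values in time are not defined for rough data.

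\subsection{Error estimates for the state variable}

For a sequence $V$, and for a sequence $r$ of linear functionals on $\Sh$, put
\begin{gather*}
\|V\|_X=\|\dd V\|_Q+\|\Delta_hV\|_Q,\qquad \Var(V)=\|V^1\|+\sum_{n\ge2}\|V^n-V^{n-1}\|,\\
\|r\|_{-1}^2=k\sum_n\sup_{\chi\ne0}\frac{|r^n(\chi)|^2}{\|\nabla\chi\|^2}.
\end{gather*}
We abbreviate $r_Y^n=r_h(Y^{n-1},Y^n;\cdot)$ and $r_P^n=r_h(P^n,P^{n-1};\cdot)$. Assumption \ref{as:A} gives
\begin{equation}\label{eq:rbound}
|r_Y^n(\chi)|\le Ch^2\big(\|\nabla\dd Y^n\|+\|\Delta_hY^n\|\big)\|\nabla\chi\| .
\end{equation}

\begin{lemma}\label{lem:stab}
Every solution $Y$ of \eqref{eq:state}, and also $Y=S_{kh}f$, satisfies $\|Y\|_X\le C\|f\|_Q$. Conversely, every sequence in $\Sh$ with $Y^0=0$ solves \eqref{eq:state} for unique sources $f^n\in\Sh$, and $\|f^n\|\le C(\|\dd Y^n\|+\|\Delta_hY^n\|)$.
\end{lemma}

\begin{proof}
Freeze the mass factors at their values for $Y$, and let
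\[
m^n(v,\chi)=\sum_{i<j}\big(1-\mathrm a_{ij}(Y^{n-1},Y^n)\big)m_{ij}(v_i-v_j)(\chi_i-\chi_j).
\]
This form is nonnegative, and $|m^n(v,\chi)|\le Ch^2\|\nabla v\|\|\nabla\chi\|\le C\|v\|\|\chi\|$. Also $|c_h(w;\chi)|\le C\|\nabla w\|\|\chi\|$. With $\beta_n=\|f^n\|$, equation \eqref{eq:state} therefore implies
\begin{equation}\label{eq:frozen}
\big|(\dd Y^n,\chi)+m^n(\dd Y^n,\chi)+\mu(\nabla Y^n,\nabla\chi)\big|\le\big(\beta_n+C\|\nabla Y^n\|\big)\|\chi\| .
\end{equation}
The choice $\chi=\dd Y^n$ gives $\|\dd Y^n\|^2+\mu\,\dd\|\nabla Y^n\|^2\le C\beta_n^2+C\|\nabla Y^n\|^2$. Apply the discrete Gronwall lemma, and then take $\chi=\Delta_hY^n$. The result is
\begin{equation}\label{eq:frozen2}
\|Y\|_X^2\le Ck\sum_n\beta_n^2 .
\end{equation}
For the Galerkin method take $m^n=0$. The converse follows from the same bounds on the forms.
\end{proof}

The first estimate below is that of \cite{mv1}, with convection added. The others measure the quantity that controls the mass correction. Their proof is a discrete form of the classical Fourier argument for parabolic equations \cite{lm}.

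\begin{lemma}\label{lem:gal}
Let $W=S_{kh}f$ and $s\in[0,1]\setminus\{1/2\}$. Then
\begin{gather}
\|W-Sf\|_Q\le C(k+h^2)\|f\|_Q,\label{eq:galerr}\\
h^2\|\nabla\dd W\|_Q\le C\rho_s\|f\|_{(s)},\qquad\quad \|\nabla\dd W\|_Q\le C\Var(\pi_kf).\label{eq:mixed}
\end{gather}
\end{lemma}

\begin{proof}
Let $y=Sf$, $q\in L^2(Q)$ and $\Psi=S_{kh}^*q$. Average the equation for $y$ over $I_n$, test with $\Psi^{n-1}$ and sum by parts. This gives
\[
(W,q)_Q=(f,\Psi)_Q=k\sum_n\big[-(y(t^n),\dd\Psi^n)+\alpha(y^n,\Psi^{n-1})\big].
\]
Subtract the equation for $\Psi$, tested with $R_hy^n$:
\[
(W-R_h\pi_ky,q)_Q=k\sum_n\big[-(y(t^n)-R_hy^n,\dd\Psi^n)+(y^n-R_hy^n,\sigma\Psi^{n-1}-\bfb\cdot\nabla\Psi^{n-1})\big].
\]
The right-hand side is at most $C(k\|y_t\|_Q+h^2\|y\|_{L^2(0,T;H^2)})\|\Psi\|_X$, and $\|\Psi\|_X\le C\|q\|_Q$. Since $\|y-R_h\pi_ky\|_Q\le C(k+h^2)\|f\|_Q$, this proves \eqref{eq:galerr}.

The sequence $\dd W^n$ solves \eqref{eq:galerkin} with source $\dd f^n$, if we put $f^0=0$ and $\dd W^0=0$. Testing with $\dd W^n$ gives $\max_n\|\dd W^n\|+\|\nabla\dd W\|_Q\le Ck\sum_n\|\dd f^n\|$. This is the second bound in \eqref{eq:mixed}.

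For the first bound, suppose that $f\in H^s(\mathbb R;L^2)$ with $0\le s\le1/2$, and that $f$ vanishes for $t<0$. Solve \eqref{eq:galerkin} for all $n\ge1$ and put $W^n=0$ for $n\le0$. The solution is square summable by coercivity. Let $\widehat W(\vartheta)=\sum_nW^ne^{-\mathrm in\vartheta}$ and $\xi=(1-e^{-\mathrm i\vartheta})/k$. Then $\operatorname{Re}\xi\ge0$, $|\xi|\le2/k$, and
\[
\xi\|\widehat W\|^2+\alpha(\widehat W,\widehat W)=(\widehat f,\widehat W).
\]
The real part gives $\mu\|\nabla\widehat W\|^2\le\|\widehat f\|\|\widehat W\|$. Inserting this in the equation gives $|\xi|\|\widehat W\|\le C\|\widehat f\|$. Together with \eqref{eq:inv}, these bounds yield
\[
|\xi|^2\|\nabla\widehat W\|^2\le C\min\{|\xi|,h^{-2}\}\|\widehat f\|^2\le C(k+h^2)^{2s-1}|\xi|^{2s}\|\widehat f\|^2 .
\]
Moreover, $k\int_{-\pi}^{\pi}|\xi|^{2s}\|\widehat f\|^2d\vartheta\le C\|f\|^2_{H^s(\mathbb R;L^2)}$. This holds for the exponents $0$ and $1$ by Parseval's identity, and for intermediate exponents by interpolation. Hence
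\[
\|\nabla\dd W\|_Q\le C(k+h^2)^{s-1/2}\|f\|_{H^s(\mathbb R;L^2)} .
\]
For data with $s<1/2$, apply this to the extension by zero. For data with $s>1/2$, apply it with exponent $1/2$ to an extension of $f-f(0)$, and use the second bound in \eqref{eq:mixed} for the constant $f(0)$.
\end{proof}

\begin{lemma}\label{lem:defect}
Let $Y$ solve \eqref{eq:state} and let $W=S_{kh}f$. Then
\begin{equation}\label{eq:defect}
\|Y-W\|_Q\le C\|r_Y\|_{-1},\qquad \|r_Y\|_{-1}\le Ch^2\big(\|\nabla\dd W\|_Q+\|f\|_Q\big)\le C\rho_0\|f\|_Q .
\end{equation}
If the mass factors are identically $0$ or identically $1$, then $\|Y-W\|_Q\le Ch^2\|f\|_Q$.
\end{lemma}

\begin{proof}
For $\Psi=S_{kh}^*q$ we have
\begin{equation}\label{eq:dual}
(Y-W,q)_Q=-k\sum_nr_Y^n(\Psi^{n-1}),
\end{equation}
which proves the first estimate. With the forms $m^n$ frozen at $Y$, the difference $E=Y-W$ satisfies
\[
(\dd E^n,\chi)+m^n(\dd E^n,\chi)+\alpha(E^n,\chi)=-m^n(\dd W^n,\chi)-c_h(Y^n;\chi).
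\]
Thus $E$ obeys \eqref{eq:frozen} with $\beta_n=Ch(\|\nabla\dd W^n\|+\|\Delta_hY^n\|)$. From \eqref{eq:frozen2}, \eqref{eq:inv} and Lemma \ref{lem:stab} we obtain $\|\nabla\dd E\|_Q\le C(\|\nabla\dd W\|_Q+\|f\|_Q)$. Now \eqref{eq:rbound} and \eqref{eq:mixed} complete the proof of \eqref{eq:defect}.

The contribution of $c_h$ to \eqref{eq:dual} is at most $Ch^2\|f\|_Q\|q\|_Q$. If all mass factors are $1$, there is no other term. If they are all $0$, it remains to estimate $k\sum_nd_M(\dd Y^n,\Psi^{n-1})$. Extend $Y$ by zero to $n\le0$, and then evenly about $n=N$. Extend $\Psi$ by zero to $n\ge N$, and then evenly about $n=0$. The sum may now be taken over $\mathbb Z$ without changing it. By \eqref{eq:inv}, $|\xi|\|\nabla\widehat Y\|^2\le\|\xi\widehat Y\|\|\Delta_h\widehat Y\|$, and likewise for $\Psi$. Parseval's identity therefore bounds the sum by
\[
Ch^2k\int_{-\pi}^\pi|\xi|\,\|\nabla\widehat Y\|\,\|\nabla\widehat\Psi\|\,d\vartheta\le Ch^2\|Y\|_X\|\Psi\|_X\le Ch^2\|f\|_Q\|q\|_Q .\qedhere
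\]
\end{proof}

\subsection{Error estimates for the control variable}

\begin{theorem}\label{th:upper}
Let Assumption \ref{as:A} hold, let $s\in[0,1]\setminus\{1/2\}$ and $\|F\|_{(s)}\le M$. Every solution of (OD) satisfies
\[
\|U-\ou\|_Q+\|Y-\oy\|_Q+\|P-\op\|_Q\le C_M(k+\rho_s).
\]
If the mass factors are identically $0$ or identically $1$, the bound is $C_M(k+h^2)$ already for $s=0$.
\end{theorem}

\begin{proof}
We use the monotonicity argument of \cite{hinze}. Take two triples in $L^2(Q)$, each satisfying the projection formula. Denote their differences by $E_Y,E_P,E_U$, and put $e_1=E_Y-S_{kh}E_U$ and $e_2=E_P-S^*_{kh}E_Y$. Since $\Pi$ is nondecreasing with Lipschitz constant one,
\[
\lambda\|E_U\|_Q^2\le-(E_P,E_U)_Q=-\|S_{kh}E_U\|_Q^2-(S_{kh}^*e_1+e_2,E_U)_Q .
\]
Consequently,
\begin{equation}\label{eq:pert}
\|E_U\|_Q+\|E_Y\|_Q+\|E_P\|_Q\le C(\|e_1\|_Q+\|e_2\|_Q).
\end{equation}
For the discrete and the exact solution,
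\begin{align*}
e_1&=[Y-S_{kh}(U+G)]+(S_{kh}-S)(\ou+G),\\
e_2&=[P-S^*_{kh}(Y-y_d)]+(S^*_{kh}-S^*)(\oy-y_d).
\end{align*}
The last term in each line is $\mathcal O(k+h^2)$ by \eqref{eq:galerr}. Since $U$ is bounded, Lemma \ref{lem:stab} gives $\|Y\|_X+\|P\|_X\le C_M$. Hence $Y$, $P$ and $U$ have uniformly bounded variation in both time directions. Apply Lemma \ref{lem:defect} to the brackets, using the first bound in \eqref{eq:mixed} for $G,y_d$ and the second for $U,Y$. The brackets are then $\mathcal O(\rho_s)$. For constant factors $0$ or $1$ they are $\mathcal O(h^2)$.
\end{proof}

\subsection{Existence and uniqueness}

\begin{theorem}\label{th:exist}
Under Assumption \ref{as:A}, both (OD) and (DO) have a solution for every $F\in\FF_0$. For the standard limiter there is $C_0\ge1$ such that, if $k\ge C_0h^2$, the solution of (OD) is unique and depends continuously on $F\in\FF_0$.
\end{theorem}

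\begin{proof}
Eliminate $U$ from (OD). Multiply both terms $r_h$, and the control in the state equation, by a parameter in $[0,1]$. The proof of Lemma \ref{lem:stab} bounds all solutions $(Y,P)$ uniformly in this parameter. At the value zero the system is affine and invertible. Homotopy invariance of the Brouwer degree gives a solution at the value one. The same argument solves \eqref{eq:state} for any given $f$.

A minimizing sequence for (DO) has a subsequence along which $U$ converges weakly and $Y$ converges in a finite-dimensional space. The limit is feasible, and it is minimal by lower semicontinuity.

Now take two solutions of (OD) for the standard limiter, with data $F$ and $\tilde F$. Combining \eqref{eq:pert}, \eqref{eq:dual}, the energy estimate for \eqref{eq:galerkin} and \eqref{eq:lip}, we find
\begin{align*}
\|\nabla E_Y\|_Q+\|\nabla E_P\|_Q&\le C\big(\|F-\tilde F\|_{(0)}+\|r_Y-r_{\tilde Y}\|_{-1}+\|r_P-r_{\tilde P}\|_{-1}\big)\\
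&\le C\|F-\tilde F\|_{(0)}+C(h+h^2/k)\big(\|\nabla E_Y\|_Q+\|\nabla E_P\|_Q\big).
\end{align*}
The last term is absorbed when $h$ is small and $C_0$ is large.
\end{proof}

Smallness of $h^2/k$ is also required in the contraction argument of \cite[Section 4]{source}.

\section{Cycles with a net antidiffusive flux}\label{sec:cycles}

\subsection{An auxiliary identity}

Fix a disc $\Omega_0$ with closure in $\Omega$, and $\varphi\in C_c^\infty(\Omega)$ with $\varphi(x)=x_1$ on $\Omega_0$. For $\eta\in C_c^\infty(0,T)$ define
\[
\Gamma_\eta(Y)=\sum_{n=1}^N\eta(t^n)\,g_h(Y^{n-1},Y^n;\Ih\varphi).
\]
For states supported in $\Omega_0$, this measures the transport in the direction $x_1$ caused by the mass correction. It determines one moment of the error, up to terms of the Galerkin order.

\begin{lemma}\label{lem:moment}
Let $\psi(x,t)=\eta(t)\varphi(x)$. Every solution of \eqref{eq:state} satisfies
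\[
\big|(Y,\LL^*\psi)_Q-(f,\psi)_Q-\Gamma_\eta(Y)\big|\le C(k+h^2)\|f\|_Q .
\]
\end{lemma}

\begin{proof}
Test \eqref{eq:state} with $k\eta(t^n)R_h\varphi$ and sum over $n$. Write $\simeq$ for equality up to $C(k+h^2)\|f\|_Q$, and recall that $\|Y\|_X\le C\|f\|_Q$. We have $\|R_h\varphi-\varphi\|\le Ch^2$. By Ritz orthogonality, also $|\alpha(Y^n,R_h\varphi-\varphi)|\le Ch^2\|\nabla Y^n\|$. Summation by parts in time and integration by parts in space then give
\[
k\sum_n\eta(t^n)\big[(\dd Y^n,R_h\varphi)+\alpha(Y^n,R_h\varphi)-(f^n,R_h\varphi)\big]\simeq(Y,\LL^*\psi)_Q-(f,\psi)_Q .
\]
In the remaining term $k\sum_n\eta(t^n)r_Y^n(R_h\varphi)$ we may replace $R_h\varphi$ by $\Ih\varphi$. Indeed, $\|\nabla(R_h\varphi-\Ih\varphi)\|\le Ch$, and $\|r_Y\|_{-1}\le Ch\|f\|_Q$ because $\rho_0\le h$. The contribution of $c_h$ is $\simeq0$ by Assumption \ref{as:A}. Another summation by parts gives
\[
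\Big|\sum_n\eta(t^n)\,d_M(Y^n-Y^{n-1},\Ih\varphi)\Big|\le Ch^2\|\nabla Y\|_Q .
\]
What is left of this term is $-\Gamma_\eta(Y)$.
\end{proof}

\subsection{Construction of the cycles}

Assumption \ref{as:B} says nothing about the factors in most steps. We get around this by comparing two cycles whose total corrections differ by a single step that we can estimate.

\begin{lemma}\label{lem:cycle}
Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] Assumption \ref{as:B} is satisfied, and $L=1$;
\item[(ii)] the standard limiter is used, $k\le h^2$, and $L=\lceil h^2/k\rceil$.
\end{enumerate}
Put $\tau=Lk$. For every $A>0$ there are $V^0,\dots,V^{3L}\in\Sh$ with $V^0=V^{3L}=0$ such that
\begin{equation}\label{eq:cycle}
\Big|\sum_{n=1}^{3L}g_h(V^{n-1},V^n;\Ih\varphi)\Big|\ge cA\tau\rho_0 .
\end{equation}
If $f^1,\dots,f^{3L}\in\Sh$ are the sources for which $V$ solves \eqref{eq:state}, then
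\begin{equation}\label{eq:cyclecost}
\max_n\|V^n\|_{L^\infty}\le CA\tau,\qquad \max_n\|f^n\|+\Var(f)+\Var(V)\le CA .
\end{equation}
The constants and the required smallness of $h,k$ do not depend on $A$.
\end{lemma}

\begin{proof}
\emph{Case (i).} Let $\ell=16(\kappa+1)(k+h^2)^{1/2}$. Choose at least $c\ell^{-2}$ disjoint open discs $B_\nu\subset\Omega_0$ of radius $\ell$, with centres $x^\nu$. Let $\zeta\in C_c^\infty(\mathbb R^2)$ equal one for $|x|\le1/2$ and zero for $|x|\ge3/4$. Put $\mathsf Z(x)=x_1\zeta(4x)$ and $\mathsf D(x)=x_1\zeta(x)$, and define
\[
z=Ak\sum_\nu\Ih\mathsf Z\Big(\frac{\cdot-x^\nu}{\ell}\Big),\qquad
\delta^\nu=\theta Ak\,\Ih\mathsf D\Big(\frac{\cdot-x^\nu}{\ell}\Big),\qquad \delta=\sum_\nu\delta^\nu .
\]
Thus $z$ varies only inside regions where $\delta$ is affine. If the bounds come from the new level, set $(v,w)=(z-\delta,z)$. If they come from the old level, set $(v,w)=(z,z+\delta)$. By \eqref{eq:approx} and $\ell^2\ge k$,
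\begin{equation}\label{eq:vw}
\|v\|_{L^\infty}+\|w\|_{L^\infty}\le CAk,\qquad \|\Delta_hv\|+\|\Delta_hw\|\le CAk\ell^{-2}\le CA .
\end{equation}

Every edge with $\delta_i\ne\delta_j$ lies inside one of the discs. Hence $g_h(v,w;\cdot)=\sum_\nu g_\nu$, where
\[
g_\nu(\chi)=\sum_{i<j}\mathrm a_{ij}(v,w)m_{ij}(\delta^\nu_i-\delta^\nu_j)(\chi_i-\chi_j)=\sum_{Z_i\in B_\nu}\chi_i\,g_h(v,w;\phi_i).
\]
If $Z_i\in B_\nu$ and $|Z_i-x^\nu|>\ell/2$, then $z=0$ on $\omega_i$. Such nodes do not contribute to the last sum, by Assumption \ref{as:B}(a). At the other nodes of $B_\nu$ we have $\varphi(Z_i)=x_1^\nu+\ell\delta_i^\nu/(\theta Ak)$. Since $g_\nu$ annihilates constants,
\[
g_\nu(\Ih\varphi)=\frac{\ell}{\theta Ak}\,g_\nu(\delta^\nu)=\frac{\ell}{\theta Ak}\sum_{i<j}\mathrm a_{ij}(v,w)\,m_{ij}(\delta^\nu_i-\delta^\nu_j)^2 .
\]
All terms of this sum are nonnegative.

Since $h\le\ell/32$, at least $c\ell^2/h^2$ triangles lie within distance $\ell/16$ of $x^\nu$. By shape regularity, each has an edge whose endpoints differ by at least $ch$ in $x_1$. Let $Z_i$ be a vertex of such a triangle. Every triangle that meets the disc of radius $\kappa h$ about $Z_i$ lies within distance $\ell/8$ of $x^\nu$. So on that disc $z$ is affine and nonconstant, and $\delta=\theta z$. Assumption \ref{as:B}(b) gives $\mathrm a_{ij}\ge a_0$ on the selected edges. Summing over the discs,
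\begin{equation}\label{eq:onestep}
g_h(v,w;\Ih\varphi)\ge c\,\ell^{-2}\cdot\frac{\ell}{Ak}\cdot\frac{\ell^2}{h^2}\cdot h^2\Big(\frac{Akh}{\ell}\Big)^2=c\,\frac{Akh^2}{\ell}\ge cAk\rho_0 .
\end{equation}

If the bounds come from the new level, compare the cycles $(0,v,w,0)$ and $(0,v,v,0)$. Their first steps coincide. Their last steps have zero correction, by Assumption \ref{as:B}(a). If the bounds come from the old level, compare $(0,v,w,0)$ and $(0,w,w,0)$. Now the first steps have zero correction and the last steps coincide. A step with zero increment has zero correction. In both cases the two sums in \eqref{eq:cycle} therefore differ by exactly $g_h(v,w;\Ih\varphi)$. By \eqref{eq:onestep}, one of the two cycles satisfies \eqref{eq:cycle}. The bounds \eqref{eq:cyclecost} follow from \eqref{eq:vw} and Lemma \ref{lem:stab}.

\emph{Case (ii).} Here $\tau\asymp h^2$ and $\rho_0\asymp h$. Choose at least $ch^{-2}$ edges $(i,j)$ in $\Omega_0$ with $\varphi(Z_j)-\varphi(Z_i)\ge ch$, at distance at least $5h$ from each other and from $\partial\Omega_0$. With sums over these edges, put
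\[
v=Ah^2\sum_{(i,j)}2\phi_i,\qquad w=Ah^2\sum_{(i,j)}(2\phi_i+\phi_j).
\]
Consider the cycles $(0,v,w,0)$ and $(0,w,w,0)$, with each of their three legs divided into $L$ equal steps. All states are nonnegative. Hence $\mathsf Q_l^-=0$ at every node $Z_l$ that is not an endpoint of a chosen edge. Also $\mathsf Q_i^+=0$ at the first endpoint of every chosen edge.

On the first leg of either cycle, every positive flux is of the form $\mathsf p_{il}$, $\mathsf p_{jl}$ or $\mathsf p_{ij}$, with $l$ as above. All of these receive the factor zero.

On the leg from $v$ to $w$, the positive fluxes are $\mathsf p_{jl}$ and $\mathsf p_{ji}$. The former receive the factor zero. For the latter, note that $z_i-z_j\ge Ah^2$, whereas all differences of the increment are at most $Ah^2/L$. Since $\gamma_i,\gamma_j\ge1$, we get $\mathsf P_j^+\le\mathsf Q_j^+$ and $\mathsf P_i^-\le\mathsf Q_i^-$, so the factor is one. This leg contributes
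\[
Ah^2\sum_{(i,j)}m_{ij}\big(\varphi(Z_j)-\varphi(Z_i)\big)\ge cAh^3\ge cA\tau\rho_0 .
\]
The middle leg of the other cycle contributes nothing, and the last legs coincide. So one of the cycles satisfies \eqref{eq:cycle}.

It remains to check \eqref{eq:cyclecost}. The bounds for $V$ are immediate. Moreover, $\|\dd V^n\|+\|\Delta_hV^n\|\le CA$, so $\|f^n\|\le CA$. On the last leg the increment equals $-z/m$ for an integer $m\ge1$, except possibly in the final step. This gives $\mathsf P^\pm\le\mathsf Q^\pm$ at all interior nodes, so all mass factors are one. Hence $\dd V^n$ and $g_h(V^{n-1},V^n;\cdot)$ change at most three times during the cycle, and these changes contribute at most $CA$ to $\Var(f)$. By \eqref{eq:inv} and \eqref{eq:lip}, the terms $\alpha(V^n,\cdot)$ and $c_h(V^n;\cdot)$ contribute at most $Ch^{-2}\|V^n-V^{n-1}\|\le CA/L$ per step. Thus $\Var(f)\le CA$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

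We will use the limit
\begin{equation}\label{eq:timelower}
\lim_{k\to0}k^{-1}\|u-\pi_ku\|_Q=\|u_t\|_Q/\sqrt{12},\qquad u\in H^1(0,T;L^2).
\end{equation}
It follows from Taylor's formula for smooth $u$, and in general by density and the bound $\|u-\pi_ku\|_Q\le k\|u_t\|_Q$. Since $\ou(T)=0$, any fixed data with $\ou\ne0$ thus have a control error of at least $ck$.

\subsection{An example with a smooth solution}

Choose $\eta\in C_c^\infty(0,T)$ equal to $1$ on an interval $I_+$ and to $-1$ on an interval $I_-$. Let $\psi=\eta\varphi$, and fix $\varepsilon>0$ with $\varepsilon\|\psi\|_{L^\infty(Q)}\le\lambda u_*/2$. For the data
\begin{equation}\label{eq:data}
G=\varepsilon\psi/\lambda,\qquad y_d=-\varepsilon\LL^*\psi,
\end{equation}
the solution of \eqref{eq:opt} is
\[
\oy=0,\qquad \op=\varepsilon\psi,\qquad \ou=-\varepsilon\psi/\lambda .
\]
It belongs to $C_c^\infty(Q)$, and so do the data when $\bfb$ is smooth. The control constraints are inactive.

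\begin{theorem}\label{th:DO}
Let Assumptions \ref{as:A} and \ref{as:B} hold. For the data \eqref{eq:data} and all sufficiently small $h$ and $k$, every solution of (DO) satisfies
\[
c\Big(k+\frac{h^2}{\sqrt{k+h^2}}\Big)\le\|U-\ou\|_Q\le C\Big(k+\frac{h^2}{\sqrt{k+h^2}}\Big).
\]
In particular, $\|U-\ou\|_Q\ge ch^{4/3}$. If, instead of Assumption \ref{as:B}, the mass factors are identically $0$ or identically $1$, then $\|U-\ou\|_Q\le C(k+h^2)$.
\end{theorem}

\begin{proof}
Since $G=-\ou$, a feasible pair $(Y,U)$ solves \eqref{eq:state} with the step function $f=U-\pi_k\ou$. In particular $(0,\pi_k\ou)$ is feasible. By orthogonality and \eqref{eq:timelower},
\begin{equation}\label{eq:pyth}
\|U-\ou\|_Q^2=\|f\|_Q^2+\|\ou-\pi_k\ou\|_Q^2\asymp\|f\|_Q^2+k^2 .
\end{equation}
Expanding the squares in $J$ gives
\begin{equation}\label{eq:expand}
J(Y,U)-J(0,\pi_k\ou)=\frac12\|Y\|_Q^2+\frac\lambda2\|f\|_Q^2+\varepsilon\Lambda(Y,f),
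\end{equation}
where
\[
\Lambda(Y,f)=(Y,\LL^*\psi)_Q-(f,\psi)_Q=(Y-Sf,\LL^*\psi)_Q .
\]
By Lemmas \ref{lem:gal} and \ref{lem:defect},
\begin{equation}\label{eq:Lambda}
|\Lambda(Y,f)|\le C(k+\rho_0)\|f\|_Q .
\end{equation}
At a minimizer \eqref{eq:expand} is nonpositive, so $\|f\|_Q\le C(k+\rho_0)$. This proves the upper bound. For constant factors $0$ or $1$, the same argument applies with $h^2$ in place of $\rho_0$.

For the lower bound, let $K$ be a large constant, to be fixed below. For small $h,k$ we have $Kh^2\le\rho_0/2$. If $\rho_0<K(k+h^2)$, it follows that $\rho_0\le2Kk$, and \eqref{eq:pyth} gives the claim. Assume from now on that $\rho_0\ge K(k+h^2)$.

Take the cycle of Lemma \ref{lem:cycle}(i) with $A=a\rho_0$, where $a>0$ is a small constant. If the sum in \eqref{eq:cycle} is negative, repeat the cycle as often as it fits into $I_+$. Otherwise do so in $I_-$. Extend the sequence by zero, and call it $V$ and its source $f_V$. There are at least $c/k$ repetitions, so
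\[
\Gamma_\eta(V)\le-ca\rho_0^2,\qquad \|V\|_Q+\max_n\|f_V^n\|\le Ca\rho_0 .
\]
By \eqref{eq:inv} and $\rho_0\le h$, we have $\|f_V\|_{L^\infty(Q)}\le Ca$. Since $|\ou|\le u_*/2$, the pair $(V,\pi_k\ou+f_V)$ is feasible for small $a$. Lemma \ref{lem:moment} and \eqref{eq:expand} give
\[
J(V,\pi_k\ou+f_V)-J(0,\pi_k\ou)\le a\rho_0^2\big(Ca+C/K-c\big),
\]
with constants independent of $a$ and $K$. Fix $a$ small and $K$ large, so that the right-hand side is at most $-c_1\rho_0^2$ with $c_1>0$.

A minimizer does at least as well. By \eqref{eq:expand} it satisfies $\varepsilon\Lambda(Y,f)\le-c_1\rho_0^2$. Since $k\le\rho_0/K$, estimate \eqref{eq:Lambda} forces $\|f\|_Q\ge c\rho_0$. The lower bound now follows from \eqref{eq:pyth}.

Finally, either $k\ge h^{4/3}$, or $k+h^2\le2h^{4/3}$ and hence $\rho_0\ge h^{4/3}/\sqrt2$.
\end{proof}

\begin{remark}
For the same data and the same limiter, (OD) has error $\mathcal O(k+h^2)$, by Theorem \ref{th:upper} with $s=1$. So the order of discretization and optimization chosen in \cite{source} is essential for its rate. Also, neither part of Assumption \ref{as:B} can be omitted: the factors $0$ satisfy (a), and the factors $1$ satisfy (b).
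\end{remark}

\subsection{Examples with nonsmooth data}

In this subsection $0\le s<1/2$. A step function $f$ with $\max_n\|f^n\|\le K$ and $\Var(f)\le K/\tau$, where $\tau\le1$, satisfies
\begin{equation}\label{eq:Hs}
\|f\|_{(s)}\le CK\tau^{-s}.
\end{equation}
This is clear for $s=0$. For $s>0$, we have $\int_0^{T-r}\|f(t+r)-f(t)\|^2dt\le CK^2\min\{1,r/\tau\}$, and integration against $r^{-1-2s}\,dr$ bounds the square of the Slobodeckij seminorm.

Let $\mathcal D\subset\FF_s$ be the set of data for which $\oy,\op\in C^\infty([0,T];H^2\cap H_0^1)$ and $\op$ vanishes on some interval $(T_0,T)$. It contains $F=0$.

\begin{lemma}\label{lem:perturb}
Let Assumptions \ref{as:A} and \ref{as:B} hold, and let $F\in\mathcal D$ and $\epsilon>0$. If $k<h^2$, suppose in addition that $F=0$, and that either $s=0$ or the standard limiter is used. Then for small $h,k$ there are data $\tilde F$ with $\|\tilde F-F\|_{(s)}\le\epsilon$, and a solution of (OD) for these data, such that
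\[
\|U-\tilde u\|_Q\ge c\rho_s-C(k+h^2).
\]
Here $\tilde u$ is the exact control for $\tilde F$. The constants may depend on $F$ and $\epsilon$.
\end{lemma}

\begin{proof}
We first prescribe the discrete solution and then determine the data. Choose $\eta\in C_c^\infty(T_0,T)$ equal to one on an interval $I$, and let $\psi=\eta\varphi$. Apply Lemma \ref{lem:cycle} to the reversed equation, using case (i) if $k\ge h^2$ or $s=0$, and case (ii) otherwise. In each situation $\tau^s\rho_0\asymp\rho_s$. Take $A=a\tau^s$, with a small constant $a$. Run the cycle backward in time as often as it fits into $I$, and extend by zero. Call this sequence $V$ and its source $f_V$. Put
\[
Y^n=R_h\oy(t^n),\qquad P^n=R_h\op(t^n)+V^n,\qquad U^n=\Pi(-P^{n-1}/\lambda).
\]
For small $h,k$ we have $|V|\le\lambda u_*/2$, and the time supports of the two summands of $P$ are separated by more than one step. By \eqref{eq:rbound} and \eqref{eq:approx},
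\begin{equation}\label{eq:smoothdefect}
|r_Y^n(\chi)|\le Ch^2\|\nabla\chi\|\le Ch\|\chi\| .
\end{equation}
The same bound holds for the sequence $R_h\op(t^n)$.

Let $\tilde F-F$ be the pair of $\Sh$-valued step functions for which $(Y,P,U)$ solves (OD). By the separation of the supports,
\[
\tilde F-F=(V/\lambda,\,-f_V)+e,
\]
where $e$ is the change of data that is needed when $V=0$. The cycle is repeated at most $T/\tau$ times. So \eqref{eq:cyclecost} and \eqref{eq:Hs} bound the first pair in $\FF_s$ by $CA\tau^{-s}=Ca$. Fix $a$ so that this is at most $\epsilon/2$.

If $F=0$, then $e=0$. In general $\max_n\|e^n\|\le C(k+h)$. Indeed, replacing time means by values at the time levels costs $\mathcal O(k)$. The Ritz projection leaves the diffusion terms unchanged and alters the other Galerkin terms by $\mathcal O(h)\|\chi\|$. The stabilization terms obey \eqref{eq:smoothdefect}. For $k\ge h^2$, \eqref{eq:Hs} with $\tau=k$ now gives $\|e\|_{(s)}\le Ck^{1/2-s}\le\epsilon/2$. Hence $\|\tilde F-F\|_{(s)}\le\epsilon$.

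Let $(\tilde y,\tilde p,\tilde u)$ be the exact solution for $\tilde F=(\tilde G,\tilde y_d)$, and let $Q_0=\Omega\times\operatorname{supp}\eta$. We have $P=V$ on all steps that meet $Q_0$, and the cycle is repeated at least $c/\tau$ times. By \eqref{eq:cycle} and the reversed form of Lemma \ref{lem:moment},
\[
\big|(P,\LL\psi)_Q-(Y-\tilde y_d,\psi)_Q\big|\ge c\rho_s-C(k+h^2).
\]
The exact solution satisfies $(\tilde p,\LL\psi)_Q=(\tilde y-\tilde y_d,\psi)_Q$, and $\LL\psi$ is bounded. Therefore
\begin{equation}\label{eq:almost}
c\rho_s\le C\big(\|P-\tilde p\|_{L^1(Q_0)}+\|Y-\tilde y\|_Q+k+h^2\big).
\end{equation}

We bound both errors by the control error. From \eqref{eq:smoothdefect}, \eqref{eq:defect} and \eqref{eq:galerr} we get $\|Y-S(U+\tilde G)\|_Q\le C(k+h^2)$, and hence
\[
\|Y-\tilde y\|_Q\le C\|U-\tilde u\|_Q+C(k+h^2).
\]
On $Q_0$ we have $|P|\le\lambda u_*/2$. At points of $Q_0$ where $|P-\tilde p|\le\lambda u_*/2$, neither projection is active. Thus, everywhere on $Q_0$,
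\[
|P-\tilde p|\le\lambda|U-\tilde u|+\frac{2}{\lambda u_*}|P-\tilde p|^2 .
\]
Theorem \ref{th:upper} with $s=0$ gives $\|P-\tilde p\|_Q^2\le C(k+h)^2\le C(k+h^2)$. Inserting these bounds in \eqref{eq:almost} finishes the proof.
\end{proof}

\begin{theorem}\label{th:OD}
Let Assumptions \ref{as:A} and \ref{as:B} hold, and let $0\le s<1/2$. Define
\[
\mathcal E_s=\sup\big\{\|U-\ou\|_Q:\ \|F\|_{(s)}\le1,\ (Y,P,U)\text{ solves (OD) for }F\big\}.
\]
Suppose that $s=0$, or that $k\ge h^2$, or that the standard limiter is used. Then, for small $h$ and $k$,
\[
\mathcal E_s\asymp k+h^2(k+h^2)^{s-1/2}.
\]
Consequently $\mathcal E_s\ge ch^{4/(3-2s)}$, and this order is attained for $k\asymp h^{4/(3-2s)}$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{th:upper}. Theorem \ref{th:exist} and \eqref{eq:timelower}, applied to fixed data with $\ou\neq0$, give $\mathcal E_s\ge ck$. Lemma \ref{lem:perturb} with $F=0$ and $\epsilon=1$ gives $\mathcal E_s\ge c\rho_s-C(k+h^2)$. Since $h^2/\rho_s\to0$, the two bounds imply $\mathcal E_s\ge c(k+\rho_s)$.

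Let $k_*=h^{4/(3-2s)}\ge h^2$. If $k\le k_*$, then $\rho_s\ge h^2(2k_*)^{s-1/2}=2^{s-1/2}k_*$. So $k+\rho_s\ge ck_*$ for every $k$, and $k+\rho_s\asymp k_*$ when $k\asymp k_*$.
\end{proof}

The data obtained from Lemma \ref{lem:perturb} with $F=0$ are constant on each $I_n$. For them, means over $I_n$ and values at $t^n$ define the same scheme. These data depend on the discretization, but the loss also occurs for fixed data. We show this by the classical method of condensation of singularities.

\begin{theorem}\label{th:generic}
Use the standard limiter and let $0\le s<1/2$. Fix a sequence of discretizations with $h_j,k_j\to0$ and $k_j\ge C_0h_j^2$, and positive numbers $\epsilon_j\to0$. For all $F$ in a residual subset of $\FF_s$, the controls $U_j$ of (OD), which are unique for large $j$, satisfy
\[
\limsup_{j\to\infty}\frac{\|U_j-\ou\|_Q}{\epsilon_j\big(k_j+h_j^2k_j^{s-1/2}\big)}=\infty .
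\]
\end{theorem}

\begin{proof}
We first show that the data in $\mathcal D$ with nonzero optimal control are dense in $\FF_s$. Given $F$, approximate $\ou+G$ and $\oy-y_d$ in $H^s(0,T;L^2)$ by $f_1,f_2\in C_c^\infty(0,T;L^2)$ with $f_2\ne0$. Put $y=Sf_1$, $p=S^*f_2$ and $u=\Pi(-p/\lambda)\ne0$. This triple is optimal for the data $(f_1-u,\,y-f_2)$. These data lie in $\mathcal D$, because time derivatives commute with $S$ and $S^*$ on such sources and $p$ vanishes near $T$. Along the approximation, $y\to\oy$ and $p\to\op$ in $H^1(0,T;L^2)$. Hence $u$ is bounded in $H^1(0,T;L^2)$ and tends to $\ou$ in $L^2(Q)$, so it converges in $H^s(0,T;L^2)$. The new data therefore tend to $F$.

Write $\rho_{s,j}$ for the value of $\rho_s$ at $(h_j,k_j)$, so that $\rho_{s,j}\asymp h_j^2k_j^{s-1/2}$. For large integers $m$, the sets
\[
\mathcal A_m=\big\{F\in\FF_s:\ \|U_j-\ou\|_Q\le m\epsilon_j(k_j+\rho_{s,j})\text{ for all }j\ge m\big\}
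\]
are closed by Theorem \ref{th:exist}. Their union contains all data for which the upper limit is finite.

Suppose that $\mathcal A_m$ has an interior point. Then it contains a closed ball about some $F\in\mathcal D$ with $\ou\ne0$. Apply \eqref{eq:timelower} at the centre and Lemma \ref{lem:perturb} in the ball. For large $j$ this gives
\[
m\epsilon_j(k_j+\rho_{s,j})\ge\max\{ck_j,\ c\rho_{s,j}-Ck_j\}\ge c(k_j+\rho_{s,j}),
\]
which contradicts $\epsilon_j\to0$. So every $\mathcal A_m$ is nowhere dense, and Baire's theorem applies.
\end{proof}

\begin{remark}
The errors in \cite{source} are measured at the time levels. For bounded sets of data in $\FF_0$,
\[
\|U-\ou\|_Q\le T^{1/2}\max_n\|U^n-\ou(t^n)\|+Ck .
\]
The lower bounds of Theorem \ref{th:DO} (with $s=0$) and Theorem \ref{th:OD} therefore hold in that norm too whenever $k/\rho_s$ is small. This includes $k\asymp h^2$.
\end{remark}

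\section{Conclusions}

A mass limiter satisfying Assumptions \ref{as:A} and \ref{as:B} blends two schemes of order $k+h^2$, yet the blend can be less accurate than either. For discretize--then--optimize, the order in $h$ is at most $4/3$ even for a fixed smooth solution. For optimize--then--discretize with the standard limiter, the rate $k+h^2$ holds in $L^2(Q)$ when the data have more than half a time derivative, and fails in the worst case when they have less. Omitting the mass correction is compatible with the bounds \eqref{eq:led}. It restores the rate $k+h^2$ for (OD) with $L^2$ data, and for (DO) in our example.

The results are asymptotic for fixed $\mu>0$, and the examples use regions where the underlying state or co-state is flat. For $k<C_0h^2$ we have not proved uniqueness for (OD), so in that range Theorem \ref{th:OD} concerns the worst discrete solution. We have not treated the endpoint $s=1/2$, nor limiters that take their bounds from a predictor or from both time levels, or that limit the mass and convective fluxes together.

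\end{document}
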